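\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\epf}{\hfill$\square$\medskip}
\newcommand{\tX}{\widetilde X}
\newcommand{\tJ}{\widetilde J}
\begin{document}

\title{\bf Robust Estimation of the Tail Index through\\ a Single Clean Window of Order Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust estimators of the tail index $\gamma$ usually give up some efficiency, and they tolerate only a vanishing fraction of outliers in the sample. We show that both limitations can be removed if outliers are rare in one specified stretch of the tail. The genuine observations are i.i.d., with a continuous and regularly varying quantile density. Outliers may form any fixed fraction below one half of the data. They may be inserted adversarially anywhere, except that they must be rare between the genuine order statistics of upper ranks $n^\lambda$ and $n^\kappa$, where $\lambda<\kappa$. The position of this window in the observed data is unknown. We construct a location and scale invariant estimator that is consistent for every $\gamma>-(\kappa-\lambda)/(1-\lambda)$, and prove that no index below this bound can be added to the range. Thus any such window suffices for Pareto and Gumbel type tails, whereas Weibull type tails need a long one. If all outliers lie above the genuine data, they may form any fixed fraction below one, and their number can be found up to a stochastically bounded error for every $\gamma\ne-1$. The value $-1$ is a true exception. In both settings, under a second order condition and with $o(\sqrt k)$ outliers among the $k$ order statistics used, the tail can be repaired so that classical estimators keep their clean-data limit distributions. When there are no outliers among those order statistics, this includes the exponential regression estimator of Matthys and Beirlant (2003).

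\medskip\noindent
\textbf{Keywords:} Extreme value theory; Robust methods; Exponential regression model; Adversarial contamination; Spacings.
\end{abstract}

\section{Introduction}

Assessments of risk in insurance, finance and hydrology rest on a small number of very large observations. Recording errors and foreign records often appear among the largest observations too. A contamination of one percent is modest by the standards of robust statistics, but it can easily outnumber the observations on which an extreme value analysis is based. It is then unclear which part of the data is the tail that one wanted to study.

Formally, let $X_1,\ldots,X_n$ be independent with distribution function $F$ in the max-domain of attraction with index $\gamma$. The tail is of Pareto type if $\gamma>0$, of Gumbel type if $\gamma=0$, and of Weibull type if $\gamma<0$. Classical estimators use the $k=o(n)$ largest observations. That of Hill (1975) requires $\gamma>0$. Those of Pickands (1975) and of Matthys and Beirlant (2003) cover all three types and are invariant under changes of location and scale.

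Robust alternatives for $\gamma>0$ were given by Vandewalle et al.~(2007) and Kim and Lee (2008). Ruckdeschel and Horbenko (2013) studied optimally robust estimators in the generalized Pareto model. Ghosh (2017) asked for one robust method that needs no knowledge of the type of tail. His proposal minimizes a density power divergence in the regression model of Matthys and Beirlant. It has bounded influence with respect to the regression responses, at some cost in efficiency, and its limit distribution was derived by treating the regression model as exact.

The closest results on corrupted observations concern trimming. For $\gamma>0$, Bhattacharya et al.~(2019) showed that a trimmed Hill estimator loses nothing asymptotically when the top $o(k)$ values are altered and the other ranks are preserved. Bhattacharya and Beirlant (2019) extended the accompanying outlier tests to real $\gamma$. Zou et al.~(2017) and Beirlant et al.~(2017) estimated the mass missing from the top of a sample. In these works the number of affected observations is at most of order $k$. Some restriction is unavoidable, since an arbitrarily small perturbation of $F$ can change $\gamma$ at will.

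In this paper we restrict the position of the outliers and let their number be of order $n$. We assume that they are rare between the $\ell$th and the $K$th largest genuine observations. On both sides of this window they are arbitrary, and may include perfect imitations of other tails. We determine when the genuine window can be told apart from such imitations. For $\ell\approx n^\lambda$ and $K\approx n^\kappa$, and under the density condition (F) below, the answer is given by the critical index
\begin{equation}\label{crit}
\gamma^*=-\frac{\kappa-\lambda}{1-\lambda}\in[-1,0).
\end{equation}
One invariant procedure works for all $\gamma>\gamma^*$, and no invariant procedure works for these values together with any $\gamma<\gamma^*$. If outliers occur only at the top, every $\gamma\ne-1$ can be handled, even when the outliers are in the majority. Once the window is found, robustness has no first order cost in efficiency, provided that a second order condition holds and the part of the window used contains $o(\sqrt k)$ outliers.

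Two facts drive the construction. First, inserted points can only shorten spacings. A scan upwards from the median for a sparse stretch therefore cannot be stopped early, and a clean window prevents it from stopping late. Second, the Pickands plot is flat only if ranks are counted from the correct origin, unless $\gamma=-1$. The use of gaps to detect outliers is classical (Dixon, 1950). Treating the origin of the ranks as a parameter is an idea from the work on missing extremes cited above.

Section \ref{S2} recalls the exponential regression model and describes the contamination. Section \ref{S3} constructs the estimator and proves its robustness and efficiency. Section \ref{S4} contains the impossibility results, Section \ref{S5} discusses the tuning parameters, and Section \ref{S6} concludes. Two technical arguments are given in the appendices.

\section{The Exponential Regression Model and the Contaminated Sample}\label{S2}

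Let $X_{[1]}>\cdots>X_{[n]}$ be the genuine observations in decreasing order. We assume the following density form of the domain of attraction condition (cf.\ Parzen, 1979).

\begin{itemize}
\item[(F)] The function $u\mapsto F^{-1}(1-u)$ has a continuous derivative $-q(u)<0$ on $(0,1)$, and $q(tu)/q(u)\to t^{-1-\gamma}$ as $u\downarrow0$, for each $t>0$.
\end{itemize}

This holds, for example, for the Student, Burr, Fr\'echet, normal, log-normal, Weibull and beta distributions. For $0<u<n$ and $t>0$ put
$$
x(u)=F^{-1}(1-u/n),\qquad \sigma(u)=\frac un\,q\Big(\frac un\Big)=-ux'(u),\qquad h_\gamma(t)=\int_t^1s^{-1-\gamma}\,ds .
$$
The uniform convergence theorem for regularly varying functions and the continuity of $q$ give
\begin{align}
\{x(tu)-x(u)\}/\sigma(u)&\to h_\gamma(t)&&\text{as } u/n\to0,\text{ locally uniformly in } t>0,\label{rv1}\\
q(u')/q(u)&\to1&&\text{as } u'/u\to1,\text{ uniformly in } 0<u\le1-c .\label{rv2}
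\end{align}
For this theorem, Karamata's theorem and Potter's bounds, see de Haan and Ferreira (2006, Appendix B). The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. We write $\gamma_-=\min(\gamma,0)$ and $\gamma_+=\max(\gamma,0)$, and abbreviate ``with probability tending to one'' to w.h.p. We use the representation
$$
X_{[j]}=x(U_j),\qquad U_j=n\Gamma_j/\Gamma_{n+1},
$$
where $\Gamma_j$ is the $j$th partial sum of independent standard exponential variables.

Let $V_j=X_{[j]}-X_{[k+1]}$ and $t_j=j/(k+1)$. Matthys and Beirlant (2003) treat $Y_j=j\log(V_j/V_{j+1})$ as exponential with mean $\theta_\gamma(t_j)$, where $1/\theta_g(t)=\int_t^1s^{g-1}ds$. Their estimator, the MB estimator, is the consistent root in $g$ of
\begin{equation}\label{MB}
\Psi(g)=\frac1k\sum_{j=1}^{k-1}\tJ_g(t_j)\{Y_j-\theta_g(t_j)\},\qquad \tJ_g(t)=\int_t^1s^{g-1}\log s\,ds .
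\end{equation}
The covariate here is the rank $j$. A point inserted at the top changes the covariate of every response, so our main task is to recover the ranks.

Let $\ell=\ell_n\ge0$. The observed data $Z_1\le\cdots\le Z_N$ consist of $X_{[\ell+1]},\ldots,X_{[n]}$ and of further real numbers, which we call \emph{outliers}. Their number and values may depend on the whole genuine sample. In particular, the $\ell$ largest genuine values may be kept, altered or deleted. For $j>\ell$ let $R(j)$ be the number of outliers in $[X_{[j]},X_{[\ell+1]})$. We consider two models, each with a fixed $\epsilon$.

\begin{itemize}
\item[] \textbf{Model I (clean window).} The outliers number at most $\epsilon N$ w.h.p., where $\epsilon<1/2$. For a given sequence $K\to\infty$ with $K=o(n)$ and $\ell=o(K)$, we have $\max_{\ell<j\le K}R(j)/j\to0$ in probability.

\item[] \textbf{Model II (upper outliers).} The outliers number at most $\epsilon N$ w.h.p., where $\epsilon<1$ is known. W.h.p.\ none of them lies below $X_{[\ell+1]}$, and $\ell=o(n/\log^2n)$. Here we put $K=\lfloor N/\log N\rfloor$.
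\end{itemize}

Define the \emph{origin} of the ranks by $M=\ell+1+\#\{i:Z_i<X_{[\ell+1]}\}$. When $\ell=0$, the number of outliers at or above the genuine maximum is $N-M$. In Model II we have $M=n$ w.h.p. Counting downwards from $Z_{M-\ell}=X_{[\ell+1]}$ gives
\begin{equation}\label{sand}
X_{[j]}\le Z_{M+1-j}\le X_{[j-R(j)]}\qquad\text{whenever } j-R(j)>\ell .
\end{equation}
A priori, $M$ is uncertain by an amount of order $n$.

\section{Robust Estimation of the Tail Index by Recovering the Origin of the Ranks}\label{S3}

\subsection{Construction of the Estimator}

\emph{Step 1: the scan.} In Model I let $\mu$ be the median of the data and $s$ their median absolute deviation from $\mu$. Put $w=\lceil\log N\rceil$ and choose a level $B$, by default $B=K/\log K$. Let $T$ be the smallest $i$ such that $Z_i\ge\mu$ and
\begin{equation}\label{scan1}
\frac{Z_{i+w}-Z_i}{Z_i-\mu+s}>\frac wB .
\end{equation}
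In Model II put $w=\lfloor\sqrt N\rfloor$ and $L=\lfloor N/\log^2N\rfloor$. Let $T$ be the smallest $i\ge(1-\epsilon)N/2$ such that
\begin{equation}\label{scan2}
\left|\log\frac{Z_i-Z_{i-w}}{Z_{i-L}-Z_{i-L-w}}\right|\ge1 .
\end{equation}

\noindent\emph{Step 2: alignment.} The Pickands estimator with origin $m$ is
$$
P(m,d)=\log_2\frac{Z_{m+1-d}-Z_{m+1-2d}}{Z_{m+1-2d}-Z_{m+1-4d}} .
$$
Let $2^J$ be the largest power of two not exceeding $K/8$. Put $\hat\gamma_0=P(T,2^J)$ and $m_{J+1}=T$. For $j=J,J-1,\ldots,2$, let $m_j$ be the smallest minimizer of
$$
|P(m,2^j)-\hat\gamma_0|\quad\text{over the integers $m$ with } |m-m_{j+1}|\le2^{j-2},
$$
where undefined values count as $+\infty$. Set $\widehat M=m_2$.

\medskip\noindent\emph{Step 3: repair.} Choose integers $d<k$ and solve
\begin{equation}\label{fit}
Z_{\widehat M+1-(i+1)d}=\hat b+\hat a\,h_{\hat g}(\hat\rho+i),\qquad i=0,1,2,3,
\end{equation}
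for $\hat b,\hat g\in\mathbb R$ and $\hat a,\hat\rho>0$. Put $\widetilde M=\widehat M-d+\lfloor d\hat\rho\rfloor$. The \emph{repaired tail} is the nonincreasing sequence
$$
\tX_j=\begin{cases}\hat b+\hat a\,h_{\hat g}(j/d),&1\le j\le d\hat\rho,\\ Z_{\widetilde M+1-j},&d\hat\rho<j\le k+1.\end{cases}
$$
Finally, apply a classical estimator to $\tX_1,\ldots,\tX_{k+1}$.

If a step cannot be carried out, any default value may be used. The proofs show that this has vanishing probability. All steps are equivariant under changes of location and scale, and none uses the type of tail.

\subsection{Robustness: Locating the Genuine Tail}

We first record what the data look like from the true origin.

\begin{lemma}\label{L1}
Assume (F) and either model. For each $\eta>0$ there is $C_\eta\ge8$ such that, for large $n$, with probability at least $1-\eta$,
$$
|Z_{M+1-j}-x(d)-\sigma(d)h_\gamma(j/d)|\le\eta\,\sigma(d)
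$$
for all real $d\in[C_\eta(1+\ell),K/5]$ and all integers $j\in[d/3,5d]$.
\end{lemma}

\pf Let $\eta'>0$ be small. By the strong law of large numbers and the assumption on $R$, there is $C$ such that, for large $n$ and with probability at least $1-\eta$, we have $|U_j/j-1|\le\eta'$ for all $j\ge C$ and $R(j)\le\eta'j$ for $\ell<j\le K$. If $C_\eta$ is large, (\ref{sand}) then gives $Z_{M+1-j}=x(u)$ with $|u/j-1|\le2\eta'$ for all the stated $j$. Since $d/n\to0$ uniformly, (\ref{rv1}) proves the claim once $\eta'$ is small enough. \epf

In Model I the outcome depends on the function
$$
H(u)=u\,\{x(u)-F^{-1}(1/2)\}/\sigma(u).
$$
It is the expected number of genuine observations near rank $u$ per unit of logarithmic distance from the median.

\begin{theorem}\label{T1}
Assume (F) with $\gamma\ne-1$. Suppose that Model II holds, or that Model I holds with
\begin{equation}\label{cond}
H(\ell+\log n)=o(B),\qquad B=o(K).
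\end{equation}
Then $\hat\gamma_0\to\gamma$ in probability, and $\widehat M-M=O_P(1+\ell)$.
\end{theorem}

\pf We show in each model that $T-M=o_P(K)$, and then analyse Step 2.

\emph{The scan in Model I.} W.h.p., each of the sets $(-\infty,\mu]$, $[\mu,\infty)$ and $[\mu-s,\mu+s]$ contains at least $(1/2-\epsilon)N$ genuine points, and a fixed compact interval contains more than $N/2$ data points. By the Glivenko--Cantelli theorem and the continuity of $F$, w.h.p.
$$
F^{-1}(c)\le\mu\le F^{-1}(1-c),\qquad c\le s\le C .
$$
For small $u/n$, (\ref{rv1}) gives $x(u)-x(2u)\ge c\sigma(u)$. Hence $H(u)\ge cu$, and (\ref{cond}) implies $\ell+\log n=o(K)$. It also follows that w.h.p.
\begin{equation}\label{den}
x(u)-\mu+s\ge c\,\sigma(u)\qquad\text{whenever } x(u)\ge\mu .
\end{equation}
Indeed, $x(2u)\ge\mu$ for small $u/n$. For the remaining $u$, $\sigma(u)$ is bounded and $s\ge c$.

Fix $\delta\in(0,1/5)$. By the Chernoff bound, applied to consecutive cells of probability $20\log n/n$, w.h.p.\ every interval of $F$-probability $40\log n/n$ contains at least $2\log n\ge w$ genuine points. W.h.p.\ all genuine points below $x(\delta K/2)$ are present in the data. Suppose that $\mu\le Z_i\le x(\delta K)$, and write $Z_i=x(u)$. Wherever the outliers lie, $Z_{i+w}\le x(u-40\log n)$. By (\ref{rv2}) and (\ref{den}), the left side of (\ref{scan1}) is then at most
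$$
Cw/u\le Cw/(\delta K)<w/B .
$$
So the scan does not stop at or below $x(\delta K)$. By Lemma \ref{L1}, $Z_{M+1-\lceil2\delta K\rceil}<x(\delta K)$ w.h.p. Hence w.h.p.\ it does not stop before the index $M-2\delta K$.

Next take $\eta$ small and $d=\lceil C_\eta(\ell+\log n)\rceil$, so that $w\le d\le K/5$. On the event of Lemma \ref{L1}, $Z_{M+1-d}-Z_{M+1-2d}\ge c\sigma(d)$. This range of indices is covered by at most $2d/w$ blocks $\{i,\ldots,i+w\}$ lying inside it. One of them has $Z_{i+w}-Z_i\ge cw\sigma(d)/d$. For this block, $Z_i\ge\mu$ and $Z_i-\mu+s\le C\{x(d)-F^{-1}(1/2)\}$. The left side of (\ref{scan1}) is therefore at least $cw/H(d)$. By Karamata's theorem, $H(u)/n$ is a regularly varying function of $u/n$ with index $1+\gamma_-$. So $H(d)=o(B)$, the block satisfies (\ref{scan1}), and $T\le M$. Since $\delta$ and $\eta$ were arbitrary, $T-M=o_P(K)$.

\emph{The scan in Model II.} W.h.p.\ $N$ is of exact order $n$, and the starting index lies between $cn$ and $n/2+1$. Put $U_0=0$. The Chernoff bound and a union bound give $U_{j+v}-U_j=v\{1+o_P(1)\}$, uniformly in $j\ge0$ and $v\ge\sqrt n/2$. Fix $a>0$ and write $j=n+1-i$. For $aL\le j\le(1-c)n$, all the points in (\ref{scan2}) are genuine, because $\ell=o(L)$. Since $w=o(L)$, (\ref{rv2}) shows that the logarithm in (\ref{scan2}) equals
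$$
\log\frac{q(j/n)}{q((j+L)/n)}+o_P(1)
$$
uniformly in these $j$. By (\ref{rv2}) again, the first term is below $1/2$ in absolute value for $j\ge bL$, if $b$ is large. At $j=\lceil aL\rceil$ it tends to $(1+\gamma)\log(1+1/a)$. As $\gamma\ne-1$, this limit exceeds $2$ in absolute value for small $a$. Thus $aL\le n+1-T\le bL$ w.h.p., and $T-M=o_P(K)$.

\emph{Alignment.} For $|y|\le1/2$ put
$$
p(y)=\log_2\int_1^2(t+y)^{-1-\gamma}dt-\log_2\int_2^4(t+y)^{-1-\gamma}dt ,
$$
so that $p(0)=\gamma$. The logarithmic derivative of each integral is $-(1+\gamma)$ times a weighted average of $1/(t+y)$. This average is strictly larger for the first integral. Since $\gamma\ne-1$, the function $p$ is strictly monotone.

For small $\eta$, on the event of Lemma \ref{L1},
\begin{equation}\label{Pp}
|P(m,d)-p((M-m)/d)|\le C\eta
\end{equation}
whenever $C_\eta(1+\ell)\le d\le K/8$ and $|m-M|\le d/2$. Here $C$ depends only on $\gamma$. Taking $m=T$ and $d=2^J$ proves that $\hat\gamma_0$ is consistent.

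Now work on the event where also $|\hat\gamma_0-\gamma|\le\eta$ and $|T-M|\le2^{J-2}$. Let $j_0$ be the least integer with $2^{j_0}\ge C_\eta(1+\ell)$. Suppose that $j_0\le j\le J$ and $|m_{j+1}-M|\le2^{j-2}$. Then $M$ is a candidate at stage $j$, and (\ref{Pp}) applies to every candidate. Comparing the minimizer with $M$ gives
$$
|p(2^{-j}(M-m_j))-p(0)|\le2(C+1)\eta .
$$
For small $\eta$ this forces $|m_j-M|\le2^{j-3}$, so the induction continues down to $j_0$. The later stages may be controlled by outliers, but together they move the origin by at most $\sum_{j<j_0}2^{j-2}$. Hence $|\widehat M-M|\le2^{j_0}\le2C_\eta(1+\ell)$, with probability at least $1-\eta-o(1)$. \epf

For $\ell=0$, the theorem says that $N-\widehat M$ counts the outliers above the genuine sample up to an error $O_P(1)$. No gap between them and the genuine sample is needed. For $\gamma>0$ we have $H(u)\sim u/\gamma$, so a level $B$ satisfying (\ref{cond}) exists as soon as $\ell+\log n=o(K)$. In general we have the following result.

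\begin{corollary}\label{C1}
Assume (F) and Model I with $\ell+1=n^{\lambda+o(1)}$ and $K=n^{\kappa+o(1)}$, where $0\le\lambda<\kappa\le1$. With $B=K/\log K$, condition (\ref{cond}) and the conclusions of Theorem \ref{T1} hold for every $\gamma>\gamma^*$, where $\gamma^*$ is given by (\ref{crit}).
\end{corollary}

\pf By regular variation, $H(\ell+\log n)=n^{\lambda-(1-\lambda)\gamma_-+o(1)}$. The exponent $\lambda-(1-\lambda)\gamma_-$ is less than $\kappa$ exactly when $\gamma>\gamma^*$. Such a $\gamma$ also exceeds $-1$. \epf

\subsection{Asymptotic Properties}

Let $k\to\infty$ and $k=o(n)$. We control the bias by the following condition.

\begin{itemize}
\item[(S)] There are $a_n>0$ and $b_n\in\mathbb R$ such that, for each $\delta>0$,
$$
\sup_{0<t\le2}t^{\gamma+\delta}\left|\frac{x(kt)-b_n}{a_n}-h_\gamma(t)\right|=O(k^{-1/2}).
$$
\end{itemize}

The usual second order condition, with auxiliary function $A$ and $\sqrt kA(n/k)=O(1)$, implies (S); see Drees (1998) and de Haan and Ferreira (2006, Section 2.3). So the values of $k$ that balance bias and variance are allowed. Note that (\ref{rv1}) and (S) give $a_n\sim\sigma(k)$.

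\begin{theorem}\label{T2}
In addition to the assumptions of Theorem \ref{T1}, suppose that (S) holds and that
\begin{equation}\label{dk}
1+\ell=o(d),\qquad d=o(k),\qquad R(2k)=O_P(\sqrt d).
\end{equation}
Then there is a random number $\xi$, equal to zero if $\gamma\ge-1/2$, such that for every $\delta\in(0,1/2)$,
$$
\max_{1\le j\le k+1}(j/k)^{\gamma+1/2+\delta}\,|\tX_j-X_{[j]}-\xi|=o_P(a_n/\sqrt k).
$$
\end{theorem}

A sequence $d$ satisfying (\ref{dk}) exists whenever $\ell=o(k)$ and $R(2k)=o_P(\sqrt k)$. The weights are the ones commonly used in the Gaussian approximation of the tail quantile process (Drees, 1998). In this norm the sampling error of the clean data is of order $a_n/\sqrt k$, so the error of the repair is negligible beside it.

\medskip
\pf Put
$$
G(u)=b_n+a_nh_\gamma(u/k),\qquad \tau(u)=a_n(u/k)^{-\gamma},\qquad e(j)=\tau(j)j^{-1/2}(k/j)^\delta .
$$
We must show that $|\tX_j-X_{[j]}-\xi|/e(j)\to0$ in probability, uniformly in $j$.

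\emph{The clean sample.} Let $m\le3k/2$. The ratios $U_j/j$ are bounded away from zero and infinity in probability, uniformly in $j$. By the H\'ajek--R\'enyi inequality,
$$
\Pr\Big(\max_{j\le m}j^{\delta-1/2}|\Gamma_j-j|>Cm^\delta\Big)\le C^{-2}m^{-2\delta}\sum_{j\le m}j^{2\delta-1}\le\frac1{2\delta C^2}.
$$
Also $n/\Gamma_{n+1}=1+O_P(n^{-1/2})$. Apply (S) to $x(U_j)-G(U_j)$ and the mean value theorem to $G(U_j)-G(j)$. Since $k^{-1/2}(k/j)^\delta\le Cj^{-1/2}$, we obtain
\begin{equation}\label{clean}
|X_{[j]}-G(j)|\le O_P(1)\,\tau(j)j^{-1/2}(m/j)^\delta=O_P\{(m/k)^\delta\}\,e(j),\qquad\text{uniformly in } j\le m .
\end{equation}

\emph{The fit.} Use (\ref{clean}) with $m=5d$, together with (\ref{sand}), (\ref{dk}) and the identity $G(dt)=G(d)+\tau(d)h_\gamma(t)$. With $\rho_n=1+(M-\widehat M)/d$, which tends to one in probability by Theorem \ref{T1}, we get
$$
\frac{Z_{\widehat M+1-(i+1)d}-G(d)}{\tau(d)}=h_\gamma(\rho_n+i)+O_P(d^{-1/2}),\qquad i=0,1,2,3 .
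$$
By Appendix \ref{AA} and the inverse function theorem, (\ref{fit}) has a unique solution w.h.p., and
\begin{equation}\label{par}
\frac{\hat b-G(d)}{\tau(d)},\quad\frac{\hat a}{\tau(d)}-1,\quad\hat g-\gamma,\quad\hat\rho-\rho_n\qquad\text{are all } O_P(d^{-1/2}).
\end{equation}
In particular $\widetilde M-M=O_P(\sqrt d)$, and $d/2\le d\hat\rho\le2d$ w.h.p.

\emph{The ranks $j>d\hat\rho$.} Let $v=\lceil C\sqrt d\rceil$. If $C$ is large, then $|\widetilde M-M|+R(2k)\le v$ with probability as close to one as we wish. By (\ref{sand}), both $\tX_j$ and $X_{[j]}$ then lie in $[X_{[j+v]},X_{[j-v]}]$. Markov's inequality gives
$$
\Pr(\Gamma_{j+v}-\Gamma_{j-v}>4v+4\log j)\le4^v\exp(-2v)j^{-2}\le j^{-2}.
$$
So, by (\ref{rv2}), w.h.p.\ each of these intervals has length at most $C\sigma(j)(\sqrt d+\log j)/j$. Potter's bounds give $\sigma(j)\le C\tau(j)(k/j)^{\delta/2}$. Therefore
$$
\frac{|\tX_j-X_{[j]}|}{e(j)}\le C\,\frac{\sqrt d+\log j}{\sqrt j}\Big(\frac jk\Big)^{\delta/2}\le C\Big\{\Big(\frac dk\Big)^{\delta/2}+\frac{\log d}{\sqrt d}\Big\}\to0 .
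$$

\emph{The ranks $j\le d\hat\rho$.} By (\ref{clean}) with $m=5d$, we may replace $X_{[j]}$ by $G(j)$. Write $t=j/d\in[1/d,2]$, so that $e(j)=\tau(d)d^{-1/2}t^{-\gamma-1/2-\delta}(k/d)^\delta$. Since $(\hat g-\gamma)\log d\to0$ in probability, (\ref{par}) gives
\begin{equation}\label{top}
|\tX_j-G(j)|\le O_P(1)\,\tau(d)d^{-1/2}\,t^{-\gamma_+}(1+\log^2t).
\end{equation}
If $\gamma\ge-1/2$, this is $O_P\{(d/k)^\delta\}e(j)$, and the proof is complete.

If $\gamma<-1/2$, let $\xi=(\hat b-\hat a/\hat g)-\{G(d)-\tau(d)/\gamma\}$, the error in the fitted endpoint. For $j\le d\hat\rho$,
$$
|\tX_j-G(j)-\xi|=\Big|\frac{\hat a}{\hat g}t^{-\hat g}-\frac{\tau(d)}\gamma t^{-\gamma}\Big|\le O_P(1)\,\tau(d)d^{-1/2}t^{-\gamma}(1+|\log t|),
$$
which is again $O_P\{(d/k)^\delta\}e(j)$. For $j\ge d/2$, (\ref{par}) gives $|\xi|/e(j)\le O_P(1)(d/j)^{-\gamma-1/2}(j/k)^\delta$. This tends to zero uniformly, because both exponents are positive and $d=o(k)$. \epf

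\begin{corollary}\label{C2}
Under the assumptions of Theorem \ref{T2}, each of the following estimators changes by $o_P(k^{-1/2})$ when the clean order statistics $X_{[1]},\ldots,X_{[k+1]}$ are replaced by the repaired tail:
\begin{enumerate}
\item[(a)] the Pickands estimator based on the ranks $\lfloor k/4\rfloor$, $2\lfloor k/4\rfloor$ and $4\lfloor k/4\rfloor$;
\item[(b)] the Hill estimator, if $\gamma>0$;
\item[(c)] the MB estimator, if $R(2k)=0$ w.h.p.
\end{enumerate}
Hence any limit distribution of $\sqrt k(\hat\gamma-\gamma)$ on clean data, including its mean and variance, is retained.
\end{corollary}

The proof is in Appendix \ref{AB}. The extra condition in (c) serves only to exclude near ties at the threshold, where $Y_j$ can be infinite.

\section{Sharpness of the Conditions}\label{S4}

We now show that the bound $\gamma^*$, the exception at $-1$ and the need to specify the window all belong to the problem itself.

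\begin{theorem}\label{T3}
Fix any $\epsilon\in(0,1/2)$.
\begin{enumerate}
\item[(a)] Let $\ell$ and $K$ be as in Corollary \ref{C1}, and let $\gamma<\gamma^*$. There are distributions $F$ and $F'$ satisfying (F), with indices $\gamma$ and $\gamma'\in(\gamma^*,0)$, such that no location invariant estimator is consistent in Model I for both. No estimator at all is consistent uniformly over their translates. This remains true if $n$ is known and $R(K)=0$.

\item[(b)] For each $\gamma'\ne-1$ there is an $F'$ satisfying (F) with index $\gamma'$ and the following property. No function of the data alone estimates the index consistently both for clean samples from $F'$ and for uniform samples under Model II with $\ell=0$.

\item[(c)] Consider two windows $(\ell_1,K_1)$ and $(\ell_2,K_2)$ with $\ell_i<K_i$, $K_1\to\infty$, $K_1=o(\ell_2)$ and $K_2=o(n)$. Suppose it is known only that the outliers number at most $\epsilon N$ and that one of the windows is free of them. Then, in the worst case over Pareto distributions with index in $[1,2]$, every estimator errs by at least $\epsilon/(4\log n)$ with probability at least $1/2-o(1)$.
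\end{enumerate}
\end{theorem}

\pf For (a) and (c) we adapt the usual two-point construction for gross errors (see, e.g., Chen et al., 2018), keeping track of where the outliers fall. Let $f$ and $f'$ be densities at total variation distance at most $\epsilon/2$. Let $(X_i,X_i')$, $i\le n$, be independent maximal couplings of them. Form a data set from all the $X_i$ and those $X_i'$ that differ from $X_i$. It is the first sample with points added only in $\{f'>f\}$. It is also the second sample with points added only in $\{f>f'\}$. In either reading the outliers number at most $\epsilon N$ w.h.p. If the required windows are free of outliers in both readings, no estimator can distinguish the two.

(a) Choose $\gamma'\in(\gamma^*,0)$. If $\gamma>-1$, then $(1-\lambda)(1+\gamma)<1-\kappa$, and we take $\gamma'$ so close to zero that
\begin{equation}\label{gap}
(1-\lambda)(1+\gamma)<(1-\kappa)(1+\gamma').
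\end{equation}
Put $a=-1/\gamma$ and $a'=-1/\gamma'$, so that $a'>\max(a,1)$. Let $F$ and $F'$ have positive continuous densities on $(-1,0)$, equal to $|x|^{a-1}$ and $|x|^{a'-1}$ near zero, with total variation distance below $\epsilon/4$. Such densities are obtained by modifying the uniform density on a small neighbourhood of zero. Let $f$ be the density of $F$. Let $f'$ be the density of $F'$ shifted to the right by $\Delta=(2a'K/n)^{1/a'}$. As $\Delta\to0$, the distance between $f$ and $f'$ is eventually below $\epsilon/2$.

The density $f'$ gives mass $2K/n$ to $(0,\infty)$. So w.h.p.\ the $K$ largest points of the second sample are positive, and no point of the first sample lies among them.

The window of the first sample lies w.h.p.\ in $I=[x(2K),x((\ell+1)/\log n)]$. On $I$ we have $|x|\le\Delta$ for large $n$, because $a<a'$. Hence, on $I$,
$$
f'\le(2\Delta)^{a'-1}=O\{(K/n)^{1+\gamma'}\},\qquad f=\{a(1-F)\}^{1+\gamma}.
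$$
If $\gamma\le-1$, then $f\ge1$ on $I$. If $\gamma>-1$, then $f\ge n^{-(1-\lambda)(1+\gamma)+o(1)}$ on $I$, and (\ref{gap}) applies. In both cases $f>f'$ on $I$ for large $n$, so no point is added there.

(b) Let $F'$ have density $1-\epsilon/2$ on $(0,1)$, continued continuously to the right by a generalized Pareto tail of mass $\epsilon/2$ and index $\gamma'$. Take a clean sample of size $N$ from $F'$ and condition on the number $n$ of its points in $(0,1)$. W.h.p.\ $n\ge(1-\epsilon)N$, and the data are then a uniform sample of size $n$ contaminated as in Model II. An estimator that is consistent under every such sequence of contaminations converges to $-1$ uniformly in $N\in[n,n/(1-\epsilon)]$, as one sees by choosing the worst $N$ for each $n$. It therefore converges to $-1$ on clean samples from $F'$.

(c) Let $f(x)=x^{-2}$ on $(1,\infty)$. Put $x_0=n/\sqrt{K_1\ell_2}$ and $a=1-\epsilon/(2\log n)$. Let $f'(x)=x^{-2}(x/x_0)^{1-a}$ on $(c_n,\infty)$, where $c_n^a=x_0^{a-1}/a$. This is a Pareto density with index $1/a\ge1+\epsilon/(2\log n)$, and $c_n<1$ for large $n$. Since $x_0\le n$, we have $f'\ge e^{-\epsilon/2}f$, so the distance is at most $\epsilon/2$. Moreover $\{f>f'\}=(1,x_0)$. In both samples the expected number of points above $x_0$ is asymptotic to $\sqrt{K_1\ell_2}$. W.h.p., therefore, the second window of the first sample lies in $(1,x_0)$, and the first window of the second sample lies above $x_0$. Neither receives an added point. \epf

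The bound $\epsilon<1/2$ in Model I cannot be relaxed either. Take two samples of equal size with disjoint bounded supports and different indices in $(\gamma^*,0)$, and remove the top $\ell$ points of each. Either sample can then be read as the outliers of the other.

\section{On the choice of tuning parameters $K$, $k$ and $d$}\label{S5}

The three parameters have separate roles.
\begin{enumerate}
\item The number $K$ states how far down the genuine tail is trusted. It is an assumption about the data, and Theorem \ref{T3}(c) shows that leaving the window unspecified destroys polynomial accuracy. With bounded $\ell$, the choice $K=n^{1/2}$ covers all $\gamma>-1/2$, and $K=n/\log n$ covers all $\gamma>-1$. Steps 1 and 2 need no knowledge of $\ell$.

\item The number $k$ governs the usual trade-off between bias and variance. By Corollary \ref{C2}, that trade-off is the same as for clean data, as long as (\ref{dk}) holds.

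\item The number $d$ governs the protection in Step 3. It allows $o(d)$ genuine top values to be damaged and $O(\sqrt d)$ outliers to lie among the order statistics used. Any $d=o(k)$ is free of first order cost, so one may take, for example, $d=\lfloor k/\log k\rfloor$.
\end{enumerate}

\section{Conclusion}\label{S6}

Under (F), a fixed fraction of adversarial outliers does not prevent consistent estimation of the tail index, provided that one specified window of the tail is nearly clean and long enough. The required length depends on the type of tail through $\gamma^*$. Under (S) and (\ref{dk}), the clean-data accuracy is retained as well.

The results do not cover outliers that swamp the window. This happens when a fixed heavier-tailed component overlaps the genuine tail, as in several of the simulations of Ghosh (2017). Nor do they cover deletion of genuine observations below the top $\ell$. At $\gamma=\gamma^*>-1$ we have only the sufficient condition (\ref{cond}). All statements are asymptotic, the constants deteriorate as $\gamma$ approaches $-1$, and we have not studied the finite-sample performance.

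\appendix
\section{Invertibility of the Fit in Step 3}\label{AA}

Let $\Phi(b,a,g,\rho)=(b+ah_g(\rho+i))_{i=0}^3$, for $a,\rho>0$. We show that at any point with $g\ne-1$ the Jacobian of $\Phi$ is nonsingular, and that no other point has the same image.

The successive differences of the coordinates are $-a\int_i^{i+1}(\rho+y)^{-1-g}dy$, for $i=0,1,2$. If $(b',a',g',\rho')$ has the same image, the two integrands agree at some point of each interval $(i,i+1)$. By Rolle's theorem, the derivative of their log-ratio,
$$
\frac{1+g'}{\rho'+y}-\frac{1+g}{\rho+y},
$$
has two zeros. Its numerator is affine in $y$, so it vanishes identically. This gives $g'=g$ and $(1+g)(\rho-\rho')=0$. Hence $\rho'=\rho$, and then $a'=a$ and $b'=b$.

Similarly, if $(\dot b,\dot a,\dot g,\dot\rho)$ is a null vector of the Jacobian, then
$$
\dot a/a-\dot g\log(\rho+y)-(1+g)\dot\rho/(\rho+y)
$$
has a zero in each of the three intervals. Its derivative has the affine numerator $(1+g)\dot\rho-\dot g(\rho+y)$, which must vanish identically. So $\dot g=\dot\rho=0$, and then $\dot a=\dot b=0$.

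\section{Proof of Corollary \ref{C2}}\label{AB}

We use the notation of the proof of Theorem \ref{T2}, with $\delta=1/10$. Lower bounds involving $c$ hold uniformly in $j$, with probability as close to one as we wish. Part (a) is immediate, since $\xi$ cancels and both spacings are of exact order $a_n$.

(b) For $\gamma>0$, Karamata's theorem gives $b_n\sim a_n/\gamma$. By (S), both $x(u)$ and $G(u)$ are then asymptotic to $\tau(u)/\gamma$, uniformly in $c\le u\le2k$. Hence $X_{[j]}\ge c\tau(j)$. Also $\tX_j\ge c\tau(j)$, by (\ref{top}) for the fitted values and by (\ref{sand}) for the others. Theorem \ref{T2} gives $|\log\tX_j-\log X_{[j]}|\le o_P(k^{-1/2})(j/k)^{-1/2-\delta}$. Averaging over $j$ proves (b).

(c) Put $c_j=j\tJ_g(t_j)$ for $1\le j<k$, and $c_0=c_k=0$. Summation by parts gives
\begin{equation}\label{parts}
\sum_{j<k}\tJ_g(t_j)Y_j=\sum_{j\le k}(c_j-c_{j-1})\log V_j ,
\end{equation}
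and the weights on the right sum to zero. Since $(t\tJ_g(t))'=\tJ_g(t)-t^g\log t$, we have
\begin{equation}\label{wts}
|c_j-c_{j-1}|\le Ct_j^{\gamma_--2\delta}(1-t_j)\qquad\text{for } |g-\gamma|\le\delta .
\end{equation}
The same bound holds for the derivatives in $g$.

Let $\widetilde V_j=\tX_j-\tX_{k+1}$. For $j\le k-\sqrt k$,
$$
\min(V_j,\widetilde V_j)\ge c\,a_nt_j^{-\gamma_+}(1-t_j).
$$
For $j\ge k/2$ this follows from (F), the strong law for $\Gamma_{k+1}-\Gamma_j$, and Theorem \ref{T2}. For $j<k/2$ it follows from monotonicity and, if $\gamma>0$, the lower bounds in (b). We claim that for these $j$, and some $\zeta=o_P(1)$ not depending on $j$,
\begin{equation}\label{logV}
|\log\widetilde V_j-\log V_j-\zeta|\le o_P(k^{-1/2})\,t_j^{-\gamma_--1/2-\delta}/(1-t_j).
\end{equation}
For $\gamma\ge0$ this follows from Theorem \ref{T2} with $\zeta=0$. For $\gamma<0$ put $x^*=b_n-a_n/\gamma$, $D_j=x^*-X_{[j]}$ and $\widetilde D_j=x^*+\xi-\tX_j$. Then $V_j/D_{k+1}=1-D_j/D_{k+1}$, and likewise for the repaired tail. Both $D_{k+1}/a_n$ and $\widetilde D_{k+1}/a_n$ tend to $1/|\gamma|$ in probability. By Theorem \ref{T2} and (\ref{clean}),
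$$
|\widetilde D_j/\widetilde D_{k+1}-D_j/D_{k+1}|\le o_P(k^{-1/2})\,t_j^{-\gamma-1/2-\delta}.
$$
This gives (\ref{logV}) with $\zeta=\log(\widetilde D_{k+1}/D_{k+1})$.

For $j>k-\sqrt k$ the bounds in (\ref{wts}) sum to $O(1)$. W.h.p.\ every genuine spacing with rank in $[k/2,2k]$ exceeds $a_nk^{-3}$. Since $R(2k)=0$, both $\log(V_j/a_n)$ and $\log(\widetilde V_j/a_n)$ are $O_P(\log k)$, uniformly in these $j$.

Let $\widetilde\Psi$ be the function (\ref{MB}) computed from the repaired tail. As $t^{-1/2-3\delta}$ is integrable on $(0,1)$, (\ref{parts})--(\ref{logV}) give
\begin{equation}\label{close}
\|\widetilde\Psi-\Psi\|=o_P(k^{-1/2})
\end{equation}
in the norm of $C^1[\gamma-\delta,\gamma+\delta]$.

Now repeat the argument with $G(j)$ in place of $\tX_j$ and $\xi=0$, using (\ref{clean}) with $m=k+1$ in place of Theorem \ref{T2}. It shows that $\Psi$ is within $O_P(k^{-1/2})$, in the same norm, of the function (\ref{MB}) with responses $j\int_{t_j}^{t_{j+1}}\theta_\gamma(t)\,dt/t$. The summands of that function and their derivatives in $g$ are $O(t_j^{-4\delta})$. By dominated convergence it tends in $C^1$ to
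$$
\int_0^1\tJ_g(t)\{\theta_\gamma(t)-\theta_g(t)\}\,dt .
$$
This limit vanishes at $g=\gamma$, where its derivative is $\int_0^1\tJ_\gamma^2\theta_\gamma^2\,dt>0$. So on a small fixed neighbourhood of $\gamma$, w.h.p., both $\Psi$ and $\widetilde\Psi$ have derivative at least $c$ and exactly one root. These roots are consistent, and by (\ref{close}) they differ by $o_P(k^{-1/2})$. \epf

\end{document}
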